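\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\Ex}{{\bf E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cR}{{\cal R}}

\begin{document}
\title{Sharp regularity for the mean of eigenvalue statistics of
1-dimensional Schr\"odinger operators with random decaying potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the Schr\"odinger operator on $[1,N]$ with potential $X_n/n^\alpha$ and a class of analytic functions $f$, Mashiko, Marui, Maruyama and Nakano \cite{M} expanded the expectation value of $\Tr f(H)$ in the sums $\sum_{n\le N}n^{-j\alpha}$, with a convergent remainder. We find how much regularity this expansion needs, for $0<\alpha\le 1/2$ and bounded, centered, non-degenerate i.i.d.\ $X_n$. It holds for all $f$ in the H\"older class $C^s$ if and only if $s>\frac{3}{4\alpha}-\frac12$. If $f$ has bounded variation, further regularity is needed only at finitely many energies $2\cos(\pi p/q)$. Inside the band the threshold is $\frac1{2\alpha}+1-q$ if the $q$-th cumulant of $X_n$ is non-zero, and is lower by one if that cumulant vanishes and the next one does not. We show by examples that these thresholds are sharp whenever they are positive.
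\end{abstract}

\section{Introduction}
The spectral type of a one-dimensional Schr\"odinger operator with random decaying potential depends on the decay exponent \cite{KLS}, and so does the behavior of its linear statistics \cite{N,BGW,M}. As in \cite{BGW,M}, let $H_N$ be the operator on $\ell^2([1,N])$ given by
\[
(H_Nu)_n:=u_{n+1}+u_{n-1}+V(n)u_n,\qquad V(n):=\lambda_nX_n,\qquad \lambda_n:=n^{-\alpha},
\]
with $u_0=u_{N+1}=0$. Put $m:=\lfloor 1/\alpha\rfloor$ and $S_t(N):=\sum_{n=1}^N\lambda_n^t$. Breuer, Grinshpon and White \cite{BGW} determined the fluctuation of $\Tr f(H_N)$ for polynomials $f$. Mashiko, Marui, Maruyama and Nakano \cite{M} treated power series with radius of convergence larger than $2+\|X_1\|_\infty$. They also studied the expectation value, and proved in their Theorem 3 that such an $f$ has the following property:
\begin{equation}
\Ex[\Tr f(H_N)]-\sum_{j=0}^mC_jS_j(N)\ \text{ converges, for some }C_0,\dots,C_m.
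\tag{E}
\end{equation}
Indicator functions are left open in \cite{M}. For a continuum model driven by Brownian motion, Nakano \cite{N} had expanded the number of eigenvalues in an interval of positive energies, down to the order of its fluctuation. No positive energy is exceptional in that model.

On the lattice, exceptional energies are known from the Anderson model with a small constant coupling $\lambda$. Perturbation theory is anomalous at the band center \cite{KW}, in a window of width $\lambda^2$, and at the band edges \cite{DG,SS}, in a window of width $\lambda^{4/3}$. Derrida and Gardner \cite{DG} found another anomaly at $2\cos(\pi/3)$ and predicted one at each $2\cos(\pi p/q)$. Expansions at these energies were obtained formally in \cite{BK} and rigorously in \cite{CK}.

These works suggest three questions. (1) For which non-analytic $f$ does (E) hold? (2) Where does it stop holding? (3) What is the first term that it then misses? We answer them under the following condition, which is in force throughout.

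\medskip\noindent
{\bf Assumption.} {\it $0<\alpha\le1/2$, and the $X_n$ are independent copies of a random variable $X$ with $|X|\le C_X$, $\Ex[X]=0$ and $\eta^2:=\Ex[X^2]>0$.}
\medskip

For $\alpha>1/2$ the expansion in \cite{M} has no divergent term other than $C_0N$. We write $\mu_j$ and $\kappa_j$ for the moments and the cumulants of $X$.

\subsection{Non-analytic functions}
We say that $f:{\bf R}\to{\bf R}$ has {\it order} $s>0$ at $E_0$ if, for some polynomial $Q$, the total variation of $f-Q$ on $[E_0-r,E_0+r]$ is $O(r^s)$ as $r\to0$. If $s=a+\vartheta$ with $a$ an integer and $0<\vartheta\le1$, then $f\in C^s$ means that $f^{(a)}$ is locally $\vartheta$-H\"older. For $s\ge1$ such an $f$ has order $s$ everywhere.

For $E_0=2\cos k_0$ with $k_0\in[0,\pi]$, let $q$ be the denominator of $k_0/\pi$ in lowest terms. Thus $q=1$ at $E_0=\pm2$ and $q=2$ at $E_0=0$. Set
\[
q^*:=\begin{cases}q&(\kappa_q\ne0)\\ q+1&(\kappa_q=0)\end{cases}
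\qquad
(b,\sigma):=\begin{cases}(3/4,\ 1/2)&(q=1)\\ (1/2,\ q^*-1)&(q\ge2)\end{cases}
\]
with $q=q^*=\infty$ if $k_0/\pi$ is irrational. The critical order at $E_0$ is
\[
s_c(E_0):=\frac b\alpha-\sigma=
\begin{cases}\dfrac3{4\alpha}-\dfrac12&(q=1)\\[2ex] \dfrac1{2\alpha}+1-q^*&(q\ge2).\end{cases}
\]
The set $\cR:=\{E_0\in[-2,2]:s_c(E_0)\ge0\}$ is finite and contains $0$ and $\pm2$. We also put $t(s):=(s+\sigma)/b$, so that $t(s_c)=1/\alpha$.

\begin{theorem}
Let $f$ be locally of bounded variation.

\noindent(1) If at each $E_0\in\cR$ the function $f$ has some order $s>s_c(E_0)$, then $f$ satisfies {\rm(E)}.

\noindent(2) Suppose that this holds except at one point $E_0\in\cR$, where $f$ has order $s\in(0,s_c(E_0)]$. Then there are constants $C_j$ such that, for every $\varepsilon>0$,
\[
\Ex[\Tr f(H_N)]=\sum_{j=0}^mC_jS_j(N)+O\bigl(N^{1-\alpha t(s)+\varepsilon}\bigr).
\]
(3) The function $1_{(E_1,E_2)}$ satisfies {\rm(E)} whenever $E_1,E_2\notin\{0,\pm2\}$.
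\end{theorem}

\subsection{Lower bounds}
Our main result is that neither the critical order nor the exponent of the error can be improved, however the coefficients are chosen.

\begin{theorem}
Let $E_0\in\cR$, $\kappa_{q^*}\ne0$ and $0<s\le s_c(E_0)$. There is $f\in C^s$, of order $s$ at $E_0$, smooth outside $E_0$ and supported in any prescribed neighborhood of $E_0$, such that for all constants $C,C_0,\dots,C_m$,
\[
\limsup_{N\to\infty}\frac1{N^{1-\alpha t(s)}}
\Bigl|\Ex[\Tr f(H_N)]-\sum_{j=0}^mC_jS_j(N)-C\Bigr|>0 .
\]
In particular {\rm(E)} fails, also at the endpoint $s=s_c(E_0)$.
\end{theorem}

For $q\le2$ we have $\kappa_{q^*}=\eta^2>0$. Since $s_c$ is largest at $\pm2$, where it is at least $1$, we obtain the following for every law satisfying the Assumption.

\begin{corollary}
Every $f\in C^s$ satisfies {\rm(E)} if and only if $s>\frac3{4\alpha}-\frac12$.
\end{corollary}

The condition $\kappa_{q^*}\ne0$ fails only if $\kappa_q=\kappa_{q+1}=0$, and in that case we do not claim that $s_c$ is sharp. This never happens for the uniform law, whose even cumulants are non-zero multiples of Bernoulli numbers. Nor does it happen for a two-point law. Indeed, the cumulants of a Bernoulli variable with parameter $p$ satisfy $\kappa_{j+1}=p(1-p)\,d\kappa_j/dp$, so by Rolle's theorem their zeros in $p$ are simple.

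\subsection{An explicit example}
For a power singularity we can compute the missing term.

\begin{theorem}
Let $3\le q<\infty$, $\kappa_q\ne0$, $0<s<s_c(E_0)$ and $2s\notin{\bf N}$. Put $t:=t(s)=2q-2+2s$. Then, for some constants $C_j$,
\[
\Ex\bigl[\Tr|H_N-E_0|^s\bigr]=\sum_{0\le j<t}C_jS_j(N)+(C_*+o(1))\,S_t(N),
\]
where
\[
C_*:=\frac{(-1)^{q+1}\,\kappa_q^2\,s\,\zeta^{s-1}}{2q^2(2\sin k_0)^{2q-1}\cos(\pi s/2)}\ne0,
\qquad \zeta:=\frac{3q\eta^2}{4\sin k_0}.
\]
\end{theorem}

For instance, if $X=\pm1$ and $\alpha<2/13$, the mean of $\Tr|H_N-\sqrt2|^{1/4}$ contains a term of exact order $N^{1-13\alpha/2}$.

In Section 2 we expand the mean Pr\"ufer phase over paths and study the singularities of this expansion. Removing oscillating terms order by order is a known method (see \cite{PF}), and leads to a sum over paths in \cite{N} as well. The widths of the windows are those of \cite{KW,DG}. What we need in addition is an estimate which is uniform through the windows, and the strength of each resonance. Theorems 1, 2 and 3 are proved in Sections 3, 4 and 5.

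\section{Preliminaries}
\subsection{Pr\"ufer coordinate}
Let $\cN_N(E)$ be the number of eigenvalues of $H_N$ in $[E,\infty)$. For $E=2\cos k$ with $0<k<\pi$, let $u$ solve $u_{n+1}+u_{n-1}+V(n)u_n=Eu_n$, $u_0=0$, $u_1=1$. As in \cite{PF,KLS}, consider $\Psi_n:=e^{ik}u_n-u_{n-1}$. It satisfies $\Psi_{n+1}=e^{ik}(\Psi_n-V(n)\im\Psi_n/\sin k)$. Put
\[
w:=e^{2ik},\qquad \rho_n:=\frac{\lambda_n}{2\sin k},\qquad \epsilon_n:=i\rho_n,\qquad
\phi_y(z):=1-\frac{1-z}{1-y(1-z)} .
\]
We often drop the index $n$. The phase $\theta_n:=\arg\Psi_n$, with $\theta_1=k$, and $z_n:=e^{2i\theta_n}$ obey
\begin{equation}\label{pr}
\theta_{n+1}=\theta_n+k-\im\log\bigl(1-\epsilon_nX_n(1-z_n)\bigr),\qquad
z_{n+1}=w\,\phi_{\epsilon_nX_n}(z_n),
\end{equation}
with the principal logarithm. Note that $z_n$ is independent of $X_n$. By the oscillation theorem,
\begin{equation}\label{osc}
\cN_N(E)=\lfloor\theta_{N+1}/\pi\rfloor ,
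\end{equation}
and $E$ is an eigenvalue of $H_N$ if and only if $z_{N+1}=1$.

Let ${\cal D}:=-(1-z)^2\partial_z$. Define $v_a(l,l')$ for $a\ge1$ and $l,l'\ge0$ by
\[
\sum_{l'}v_a(0,l')z^{l'}:=\frac{\mu_a}a(1-z)^a,\qquad
\sum_{l'}v_a(l,l')z^{l'}:=\frac{\mu_a}{a!}{\cal D}^az^l\quad(l\ge1).
\]
Then $v_1=0$, and $v_a(l,l')=0$ if $|l-l'|>a$. Set
\[
G_0(z):=-\Ex[\log(1-\epsilon X(1-z))],\qquad G_l(z):=\Ex[\phi_{\epsilon X}(z)^l]-z^l\quad(l\ge1).
\]
We have $\partial_yF(\phi_y)=({\cal D}F)(\phi_y)$ and $-\partial_y\log(1-y(1-z))=1-\phi_y$. Moreover $\phi_y$ preserves the unit circle for imaginary $y$. Taylor's formula therefore gives, for each $A\ge2$ and $l\ge0$, uniformly on $|z|=1$,
\begin{equation}\label{tay}
G_l(z)=\sum_{2\le a<A}\epsilon^a\sum_{l'}v_a(l,l')z^{l'}+O(\rho^A).
\end{equation}

\begin{lemma}\label{v}
(1) $v_a(l,l')/\max(l,1)$ is symmetric in $l,l'$.

\noindent(2) $(-1)^{l-l'}v_2(l,l')>0$ if $|l-l'|\le2$, and $v_2(l,l)=3\eta^2l^2$ if $l\ge1$.

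\noindent(3) Let $\pi_0:=1$ and $\pi_l:=(l-1)!$. If $a=l'-l\ge1$, then
\[
v_a(l,l')=(-1)^a\frac{\pi_{l'}}{\pi_l}\frac{\mu_a}{a!},\qquad
v_{a+1}(l,l')=(-1)^a\frac{\pi_{l'}}{\pi_l}\frac{\mu_{a+1}}{a!}(l+l').
\]
\end{lemma}
\begin{proof}
We have ${\cal D}z^l=l(-z^{l-1}+2z^l-z^{l+1})$ and ${\cal D}^{a-1}(1-z)=(a-1)!(1-z)^a$. Let $L:={\rm diag}(0,1,2,\dots)$. Let $T$ be the tridiagonal matrix with diagonal $(1,2,2,\dots)$ and off-diagonal entries $-1$. Then
\[
v_a(l,l')=\max(l,1)\,\frac{\mu_a}{a!}\,\bigl(T(LT)^{a-1}\bigr)_{ll'},
\]
which gives (1) and (2). For $l=0$, (3) is the binomial theorem. For $l\ge1$, raising the degree $a$ times gives the factor $(-1)^a\pi_{l'}/\pi_l$. One further application of ${\cal D}$ which keeps the degree gives $\sum_{j=l}^{l'}2j=(a+1)(l+l')$.
\end{proof}

\begin{lemma}\label{eq}
If $0<|E|<2$, then $\Ex[\cN_N(E)]-\Ex[\theta_{N+1}]/\pi\to-1/2$, and the probability that $E$ is an eigenvalue of $H_N$ tends to $0$.
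\end{lemma}
\begin{proof}
Fix $l\ge1$. Since $w^2\ne1$, we may define
\[
\Phi_n(z):=z^l+\epsilon_n^2\sum_{0<|l'-l|\le2}\frac{w^lv_2(l,l')}{w^l-w^{l'}}z^{l'} .
\]
By (\ref{tay}), $\Ex[\Phi_n(w\phi_{\epsilon_nX}(z))]=w^l(1-3\eta^2l^2\rho_n^2)\Phi_n(z)+O(\rho_n^3)$. Also $\Phi_{n+1}-\Phi_n=O(\rho_n^2/n)$. Hence $a_n:=|\Ex[\Phi_n(z_n)]|$ satisfies $a_{n+1}\le(1-3\eta^2l^2\rho_n^2)a_n+o(\rho_n^2)$. As $\sum\rho_n^2=\infty$, we get $\Ex[z_n^l]\to0$. Thus $z_n$ converges in law to the uniform distribution on the circle, and we conclude by (\ref{osc}).
\end{proof}

\subsection{Paths with costs}
A {\it path} $\omega$ is a sequence of levels $l_0,\dots,l_p\ge0$, $p\ge1$, together with integer costs $a_j\ge\max(2,|l_j-l_{j-1}|)$, $1\le j\le p$. The interior levels $l_1,\dots,l_{p-1}$ must be positive. The cost and the weight of $\omega$ are
\[
|\omega|:=\sum_ja_j,\qquad
W(\omega):=\prod_{j=1}^pv_{a_j}(l_{j-1},l_j)\prod_{j=1}^{p-1}P_{l_j},\qquad P_l:=\frac1{w^{-l}-1}.
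\]
Let $\gamma_j(k)$ be the sum of $W(\omega)$ over the paths from $0$ to $0$ of cost $j$. In particular $\gamma_0=\gamma_1=0$.

We now fix $E_0=2\cos k_0$ and an integer $M\ge3$, with $M>2q+2$ if $q<\infty$. We write
\[
h:=k-k_0,\qquad \delta:=|h|,\qquad r:=|E-E_0|,\qquad x:=\rho/\sqrt\delta .
\]
We take $\delta$ small in terms of $E_0$ and $M$. The value $\delta=0$ is allowed only if $q\ge3$. Constants do not depend on $E$, $n$ or $N$. If $q=1$ then $r\asymp\delta^2$ and $\rho\asymp\lambda/\delta$, and otherwise $r\asymp\delta$ and $\rho\asymp\lambda$. So for $q<\infty$,
\begin{equation}\label{dict}
x\asymp\lambda/r^b,\qquad \delta^{q^*-1}\asymp r^\sigma .
\end{equation}
A level $l\ge1$ is {\it resonant} if $q$ divides $l$. For $l<M$, we have $P_l=i/(2lh)+O(1)$ if $l$ is resonant, and otherwise $P_l$ is analytic near $k_0$.

For $q\ge3$ we sum the most singular steps in advance. Call a path {\it reduced} if it has no step of cost $2$ from a resonant level to itself. For resonant $l$, put
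\[
\hat P_l:=\frac1{P_l^{-1}-\epsilon^2v_2(l,l)}=\frac1{e^{-2ilh}-1+3\eta^2l^2\rho^2},
\quad\text{so that}\quad |\hat P_l|\le\frac C{\delta+\rho^2}.
\]
For the other levels put $\hat P_l:=P_l$. For $q\le2$ we call every path reduced and put $\hat P_l:=P_l$ for all $l$. Let $\hat W$ be the weight formed with $\hat P$ in place of $P$, and
\[
\Gamma(k,\rho):=\sum_{\substack{\omega:\,0\to0\ \text{reduced}\\|\omega|<M}}\epsilon^{|\omega|}\hat W(\omega).
\]
Expanding $\hat P_l$ in a geometric series restores the omitted steps. Hence, for $h\ne0$ and $j<M$, the $j$-th Taylor coefficient of $\Gamma$ in $\epsilon$ is $\gamma_j$.

\begin{lemma}\label{cor}
Let $n\ge1$ if $q\ge3$, and let $\lambda_n\le r^b$ if $q\le2$. Then
\[
\Ex[\theta_{n+1}-\theta_n]=k+\im\Gamma(k,\rho_n)+e_n+\beta_n,\qquad
|e_n|\le\begin{cases}Cr^\sigma(\lambda_n/r^b)^M&(q\le2)\\ C\lambda_n^{M/3}&(q\ge3).\end{cases}
\]
The series $\sum\beta_n$ over these $n$ converges, and its partial sums are bounded by $C$.
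\end{lemma}
\begin{proof}
In this proof $\sum_\omega$ runs over the reduced paths of cost less than $M$ from $0$ to a level $l=l(\omega)\ge1$. Put
\[
F(z):=\sum_\omega c_\omega\,(z/w)^l,\qquad c_\omega:=\epsilon^{|\omega|}\hat W(\omega)\hat P_l .
\]
Let $\hat G_l:=G_l-\epsilon^2v_2(l,l)z^l$ if $q\ge3$ and $l$ is resonant, and $\hat G_l:=G_l$ otherwise. By the definition of $\hat P_l$,
\[
G_0(z)+\Ex[F(w\phi_{\epsilon X}(z))]-F(z)
=G_0(z)+\sum_\omega c_\omega\hat G_l(z)-\sum_\omega\epsilon^{|\omega|}\hat W(\omega)z^l .
\]
Apply (\ref{tay}) to $G_0$ with $A=M$, and to $\hat G_l$ with $A=\max(2,M-|\omega|)$. The retained terms produce each reduced path from $0$ of cost less than $M$ exactly once. The paths ending at a positive level cancel the last sum, and the others add up to $\Gamma$. The error is at most
\begin{equation}\label{err}
C\rho^M+C\sum_\omega|c_\omega|\,\rho^{\max(2,M-|\omega|)} .
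\end{equation}

If $q\le2$, then $x\le C$ and $c_\omega$ contains at most $|\omega|/2$ factors $P$. Hence $|c_\omega|+|\rho\partial_\rho c_\omega|\le Cx^{|\omega|}$. Since $\rho^a\le\delta x^a$ for $a\ge2$, (\ref{err}) is $O(\delta x^M)$, and we use (\ref{dict}).

If $q\ge3$, a reduced path pays at least $3$ before its first visit to a resonant level, and at least $3$ between consecutive visits. So $c_\omega$ contains at most $|\omega|/3$ resonant factors, and $|c_\omega|+|\rho\partial_\rho c_\omega|\le C\rho^{|\omega|/3}$. Thus (\ref{err}) is $O(\rho^{M/3})$.

Write $F_n$ for $F$ at $\rho=\rho_n$. By (\ref{pr}), the formula of the lemma holds with $\beta_n:=\im\Ex[F_n(z_n)-F_n(z_{n+1})]$. Since $\rho_n$ decreases to $0$, the bounds on $c_\omega$ show that $\|F_n\|_\infty\to0$ and $\sum_n\|F_{n+1}-F_n\|_\infty\le C$ on the unit circle. Summation by parts gives the last assertion.
\end{proof}

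\subsection{Strength of the resonances}
For $3\le q<\infty$, let $U_a(k)$ be the sum of $W(\omega)$ over the paths from $0$ to $q$ of cost $a$ with no resonant interior level. It is analytic near $k_0$. By Lemma \ref{v}(1), the same sum over paths from $q$ to $0$ equals $qU_a$.

\begin{lemma}\label{cum}
$U_q(k_0)=(-1)^q\kappa_q/q$ and $\re U_{q+1}(k_0)=(-1)^q\kappa_{q+1}$.
\end{lemma}
\begin{proof}
Take $k/\pi$ irrational. For $l\ge1$, let $A_l$ (resp.\ $\tilde A_l$) be $(-1)^lP_l/(l-1)!$ times the total weight of the paths from $0$ to $l$ of cost $l$ (resp.\ $l+1$). These paths are strictly increasing, because each step costs at least $2$. Consider the formal series
\[
A(u):=1+\sum_{l\ge1}A_lu^l,\qquad \tilde A(u):=\sum_{l\ge1}\tilde A_lu^l,\qquad {\cal M}(u):=\Ex[e^{uX}].
\]
Removing the last step and using Lemma \ref{v}(3), we find
\[
A(u/w)={\cal M}A,\qquad \tilde A(u/w)={\cal M}\tilde A+u{\cal M}''A+2u{\cal M}'A' ,
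\]
where the right sides are evaluated at $u$. The first identity gives $\log A=\sum_l\kappa_lP_lu^l/l!$. With $\psi:=\log{\cal M}$ and $B:=\tilde A/A$, the second gives
\[
B(u/w)-B(u)=u\psi''+u(\psi')^2+2u\psi'(\log A)' .
\]
We compare the coefficients of $u^q$. Up to polynomials in $P_1,\dots,P_{q-1}$,
\[
A_q\equiv P_q\frac{\kappa_q}{q!},\qquad
\tilde A_q\equiv P_q\Biggl(\frac{\kappa_{q+1}}{(q-1)!}
+\sum_{\substack{a+c=q+1\\a,c\ge2}}\frac{\kappa_a\kappa_c\,(1+2P_c)}{(a-1)!\,(c-1)!}\Biggr).
\]
As $k\to k_0$, $P_q$ tends to infinity while $P_1,\dots,P_{q-1}$ stay bounded. Multiply by $(-1)^q(q-1)!/P_q$ and take the limit. It remains to note that $1+2P_c=i\cot(ck)$ is purely imaginary.
\end{proof}

Put $J_0:=2q^*-2$ for every $q$. For $3\le q<\infty$, put $\xi:=U_{q^*}(k_0)$. By Lemma \ref{cum}, $\xi\ne0$ if $\kappa_{q^*}\ne0$.

\begin{lemma}\label{str}
Let $3\le q<\infty$. Then $\Gamma$ is a finite sum of terms
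\begin{equation}\label{term}
\epsilon^jh^e\,g(k)\,\hat P_{l_1}\cdots\hat P_{l_d}\qquad(e,d\ge0),
\end{equation}
with $g$ analytic near $k_0$ and $l_1,\dots,l_d$ resonant. Call $D:=j+2e-2d$ the degree of the term. One term is $q\xi^2\epsilon^{2q^*}\hat P_q$, of degree $J_0$. Every other term with $d\ge1$ has $j\ge2q$ and $D\ge J_0+1$.
\end{lemma}
\begin{proof}
Cut each path at its $d$ visits to resonant levels. Group the paths according to these levels and to the costs of the pieces. Let $d\ge1$, so that $j\ge2q$. The first pieces of cost $a$ ending at a given level $l$ add up to $\epsilon^a$ times an analytic function, and $a\ge l$.

For $l=q$ and $a=q^*$ we write $U_{q^*}=\xi+hg$. If $\kappa_q=0$, Lemma \ref{cum} allows us to write also $U_q=hg$. Count $\epsilon$ with degree $1$ and $h$ with degree $2$. Since $2q>q^*$, every contribution of the first piece has degree at least $q^*+1$, except for $\xi\epsilon^{q^*}$. The same holds for the last piece, with exception $q\xi\epsilon^{q^*}$. Each of the $d-1$ middle pieces costs at least $3$. Hence $D\ge2q^*+3(d-1)-2d\ge J_0$, with equality throughout only for the term in the statement.
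\end{proof}

For $0<t<M$, put $\Gamma^t:=\Gamma-\sum_{j<t}\gamma_j\epsilon^j$.

\begin{lemma}\label{est}
(1) $\gamma_j=O(1)$ if $j<J_0$, and $\gamma_j=O(\delta^{(J_0-j)/2})$ if $j\ge J_0$.

\noindent(2) If $q\ge3$ and $t\le J_0$, then $|\Gamma^t|\le C\lambda^t$, also for $r=0$.

\noindent(3) Let $r>0$. If $q\ge3$ and $t\ge J_0$, or if $q\le2$ and $\lambda\le r^b$, then $|\Gamma^t|\le Cr^{\sigma-bt}\lambda^t$.

\noindent(4) If $q<\infty$ and $\kappa_{q^*}\ne0$, there are arbitrarily large even $J$ such that $h^{(J-J_0)/2}\im\gamma_J$ has a finite non-zero limit as $h\to0$.
\end{lemma}
\begin{proof}
Let first $q\le2$, so that $J_0=2$. A path of cost $j$ has at most $j/2-1$ interior levels. This gives (1), that is, $|\gamma_j\epsilon^j|\le C\delta x^j$, and (3) follows from (\ref{dict}).

Let $J=2+2d$. A path of cost $J$ with $d$ resonant interior levels has only steps of cost $2$. If it goes from $0$ to $0$, the product of its factors $v_2$ is positive by Lemma \ref{v}(2). One such path is $0,2,\dots,2,0$. Therefore
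\begin{equation}\label{pole}
\gamma_{J_0+2d}=(c_d+o(1))\,\xi^2\,(i/h)^d,\qquad c_d>0,
\end{equation}
where $\xi:=1$ in the present case.

Now let $q\ge3$. If $q=\infty$, then $\Gamma$ is a sum of terms (\ref{term}) with $d=0$. A term with $d=0$ contributes $O(1)$ to $\gamma_j$ and $O(\rho^t)$ to $\Gamma^t$. For $t\ge J_0$ we have $\rho^t\le\delta^{q^*-1}x^t$, so these terms satisfy (1)--(3).

Consider a term $Z$ with $d\ge1$. It has $j\ge2q\ge J_0$ and $D\ge J_0$. It is $O(\rho^D)$ for $x\ge1$ and $O(\delta^{D/2}x^j)$ for $x\le1$. In both cases
\begin{equation}\label{Z}
|Z|\le C\rho^{J_0}=C\delta^{q^*-1}x^{J_0},
\end{equation}
and the inequality also holds for $\delta=0$. This proves (2).

The $a$-th derivative of $\hat P_{l_1}\cdots\hat P_{l_d}$ with respect to $\rho^2$ is $O(\delta^{-d-a})$. So the Taylor term of $Z$ of order $j'=j+2a$, and the Taylor remainder starting at this order, are both
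\begin{equation}\label{Zt}
O(\delta^{D/2}x^{j'}).
\end{equation}
This proves (1). For (3), use the bound on the remainder if $x\le1$. If $x\ge1$, use (\ref{Z}) and the bound on the terms of order $j'<t$.

Expanding $q\xi^2\epsilon^{2q^*}\hat P_q$ gives (\ref{pole}) again, since by (\ref{Zt}) the other terms contribute $O(\delta^{1/2-d})$ to $\gamma_{J_0+2d}$. Finally, if $\xi\ne0$ then $\im(\xi^2i^d)\ne0$ for all even $d$ or for all odd $d$. This proves (4) for every finite $q$.
\end{proof}

\subsection{The band edge}
\begin{lemma}\label{edge}
Let $0<r\le1$ and $t\ge2/3$. Then $\Ex[\cN_N(2+r)]\le Cr^{1/2-3t/4}S_t(N)$. If $\lambda_N\ge r^{3/4}$, then $\Ex[\cN_N(2-r)]\le CS_{2/3}(N)$.
\end{lemma}
\begin{proof}
Divide ${\bf N}$ into consecutive blocks, the block $I$ starting at $n$ having length $L:=\lceil\max(\lambda_n,r^{3/4})^{-2/3}\rceil$. Then $L\le n$ and $rL^2\le4$. By interlacing, $\cN_N$ is non-decreasing in $N$, so we may complete the block containing $N$. This at most doubles $N$ and $S_t(N)$. In
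\[
\langle u,(2-H_N)u\rangle=\sum_j(u_{j+1}-u_j)^2-\sum_jV(j)u_j^2
\]
we keep only the bonds lying inside a block.

On $I$, put $Y:=L\max_{j\in I}|V(n)+\dots+V(j)|$. By the Doob and Hoeffding inequalities, $\Ex[Y^p]\le C_p(L^{3/2}\lambda_n)^p$ for $p\ge1$. With norms taken on $I$, we have $\max u^2\le\|u\|^2/L+2\|u\|\|\nabla u\|$. Summation by parts gives
\[
\sum_IVu^2\le\frac YL\Bigl(\frac{\|u\|^2}L+4\|u\|\|\nabla u\|\Bigr)
\le\frac12\|\nabla u\|^2+\frac{Y+8Y^2}{L^2}\|u\|^2 .
\]
The form $\|\nabla u\|^2$ has eigenvalues $4\sin^2(\pi j/2L)\ge4j^2/L^2$, $0\le j<L$. By the min-max principle, $I$ contributes to $\cN_N(2\pm r)$ at most
\[
\#\{j\ge0:2j^2\le Y+8Y^2\mp rL^2\}\le C(1+Y).
\]

If $\lambda_n\ge r^{3/4}$, the mean of this is at most $C\le CL\lambda_n^{2/3}\le CLr^{1/2}(\lambda_nr^{-3/4})^t$. If $\lambda_n<r^{3/4}$, then $rL^2\ge1$, so the contribution to $\cN_N(2+r)$ vanishes unless $Y\ge1/4$. Its mean is then at most $C\Ex[Y^{t+1}]\le CLr^{1/2}(\lambda_nr^{-3/4})^t$. Since $\lambda_j\asymp\lambda_n$ on $I$, summing over the blocks gives both bounds.
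\end{proof}

The unitary map $u_n\mapsto(-1)^nu_n$, with $X$ replaced by $-X$, gives the same bounds for $N-\cN_N(-2\mp r)$.

\section{Proof of Theorem 1}
\subsection{The counting function}
For $E=2\cos k\in(-2,2)$, put
\[
\nu_0(E):=\frac k\pi,\qquad \nu_j(E):=\frac1\pi\im\Bigl[\gamma_j(k)\Bigl(\frac i{2\sin k}\Bigr)^j\Bigr]\quad(j\ge1).
\]
For $|E|\ge2$, put $\nu_0(E):=1(E\le-2)$ and $\nu_j(E):=0$. By Lemma \ref{est}(1) and (\ref{dict}), near $E_0$,
\begin{equation}\label{nu}
\nu_j=O(1)\quad(j<J_0),\qquad \nu_j=O(r^{\sigma-bj})\quad(j\ge J_0).
\end{equation}
We study the remainder
\[
R^t_N(E):=\Ex[\cN_N(E)]-\sum_{0\le j<t}\nu_j(E)S_j(N),\qquad R_0^t:=0 .
\]

\begin{proposition}\label{main}
Let $E_0\in[-2,2]$ and $t>0$, and let $r=|E-E_0|$ be small.

\noindent(1) If $q\ge3$ and $t\le\sigma/b$, then $|R_N^t(E)|\le CS_t(N)$. If moreover $t>1/\alpha$, then $R_N^t(E_0)$ converges as $N\to\infty$.

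\noindent(2) If $t\ge\sigma/b$, $|E|<2$, $\lambda_{N+1}\le r^b$ and $N'\ge N$, then
\[
|R^t_{N'}(E)-R_N^t(E)|\le C+Cr^{\sigma-bt}\bigl(S_t(N')-S_t(N)\bigr).
\]
(3) If $t\ge\sigma/b$ and $r>0$, then $|R_N^t(E)|\le Cr^{\sigma-bt}S_t(N)$.
\end{proposition}
\begin{proof}
Take $M>3t$. In the range of Lemma \ref{cor}, (\ref{osc}) gives
\begin{equation}\label{sum}
R_{N'}^t(E)-R_N^t(E)=\frac1\pi\sum_{n=N+1}^{N'}\bigl(\im\Gamma^t(k,\rho_n)+e_n+\beta_n\bigr)+O(1).
\end{equation}
The last term comes from the fractional parts of the phases. By Lemma \ref{eq}, it converges as $N'\to\infty$ if $E\ne0$. Recall that $\sigma/b=J_0$ for $q\ge2$. Lemma \ref{est} now gives (1), (2), and (3) for $q\ge3$.

It remains to prove (3) for $q\le2$. For $|E|>2$ this is Lemma \ref{edge}. For $|E|<2$, by (2) we may assume $\lambda_N>r^b$. Then
\[
|\Ex[\cN_N(E)]-\nu_0(E)N|\le CS_{\sigma/b}(N).
\]
For $q=2$ this follows from $G_0=O(\rho^2)$. For $E_0=2$ it follows from Lemma \ref{edge} and $\nu_0=O(r^{1/2})$, and $E_0=-2$ is symmetric. For $n\le N$ we have $\lambda_n/r^b>1$. Hence $\lambda_n^{\sigma/b}$ and $|\nu_j|\lambda_n^j$ $(2\le j<t)$ are all bounded by $Cr^\sigma(\lambda_n/r^b)^t$. Since $\nu_1=0$, this proves (3).
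\end{proof}

\subsection{Proof of (1)}
Polynomials satisfy (E) by \cite[Theorem 3]{M}. (Up to convergent boundary terms, $\Ex[\Tr H_N^a]$ is the sum over $n$ of a fixed polynomial in $\lambda_n,\dots,\lambda_{n+a}$, and $\sum_n(\lambda_n-\lambda_{n+a})<\infty$.) We subtract a Hermite interpolation polynomial from $f$. We may then assume that, for each $E_0\in\cR$, the variation of $f$ itself on $[E_0-r,E_0+r]$ is $O(r^s)$, with $s>s_c(E_0)$.

Choose $t\in(1/\alpha,m+1]$ so close to $1/\alpha$ that $bt-\sigma<s$ at each $E_0\in\cR$. Put $c:=3+C_X$ and
\[
\Omega(E):=\sum_{E_0\in\cR}|E-E_0|^{\sigma-bt},
\]
where $b$ and $\sigma$ depend on $E_0$. A dyadic decomposition shows that $\int_{[-c,c]}\Omega\,|df|<\infty$.

At $E_0\in\cR$ we have $\sigma/b\le1/\alpha<t$, so Proposition \ref{main}(3) applies. At any other $E_0\in[-2,2]$ we have $q\ge3$ and $\sigma/b=J_0>1/\alpha$. Hence $J_0\ge m+1\ge t$, and Proposition \ref{main}(1) applies. For $|E|>2$, $R_N^t(E)$ is monotone in $N$, and monotone in $E$ on each half-line. By compactness, for $E\in[-c,c]\setminus\cR$,
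\[
|R_N^t(E)|+\sum_{j\le m}|\nu_j(E)|\le C\,\Omega(E),
\]
and $R_N^t(E)$ converges as $N\to\infty$.

If $f$ is right-continuous, then
\begin{equation}\label{ibp}
\Tr f(H_N)=Nf(-c)+\int_{(-c,c]}\cN_N\,df .
\end{equation}
Dominated convergence gives (E), with $C_0=f(-c)+\int\nu_0\,df$ and $C_j=\int\nu_j\,df$ for $j\ge1$.

In general, $f$ differs from its right-continuous version by a summable function on a countable set, which avoids $0$ and $\pm2$. The eigenvalues are simple, so it suffices to know that the probability that a given $E\ne0,\pm2$ is an eigenvalue converges. For $|E|<2$ this is Lemma \ref{eq}. For $|E|>2$, the mean number of eigenvalues beyond $E$ is bounded and monotone in $N$, whether or not $E$ is included, and we take the difference. \qed

\subsection{Proof of (2) and (3)}
For (2), let $Q$ be the polynomial in the definition of the order at $E_0$. Put $f_1:=(f-Q)1_{[E_0-r_0,E_0+r_0]}$ with $r_0$ small. Then $f-f_1$ satisfies (E) by (1). Take $t$ slightly below $t(s)$, so that $t\ge\sigma/b$ and $bt-\sigma<s$. Passing to the right-continuous version of $f_1$ changes the trace by $O(1)$. By (\ref{ibp}), (\ref{nu}) and Proposition \ref{main}(3),
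\[
\Ex[\Tr f_1(H_N)]=\sum_{j<t(s)}C_jS_j(N)+O(S_t(N)),
\]
with $C_j$ independent of $t$. This proves (2).

For (3), by the last paragraph of the proof of (1), it is enough to expand $\Ex[\cN_N(E_0)]$ for $E_0\ne0,\pm2$. The case $|E_0|>2$ is contained in (1). Otherwise $q\ge3$, and we use Lemma \ref{cor} with $h=0$ and $M\ge3(m+1)$. At resonant levels $\hat P_l=(3\eta^2l^2\rho^2)^{-1}$, and a reduced path of cost $j$ has at most $j/3$ such factors. So $\Gamma(k_0,\rho)$ is a polynomial in $\rho$. The errors $e_n$ are summable, and Lemma \ref{eq} completes the proof. \qed

\section{Proof of Theorem 2}
We first remove the unknown coefficients by a difference operator in $N$. We then test with a bump placed just outside the resonant window, and add up such bumps by the usual gliding hump argument.

\subsection{A single bump}
Fix a sign such that $E_0\pm r\in(-2,2)$ for small $r>0$. By Lemma \ref{est}(4), there is $J>1/\alpha$ with
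\begin{equation}\label{nuJ}
\nu_J(E_0\pm r)=(c_1+o(1))\,r^{\sigma-bJ}\quad(r\downarrow0),\qquad c_1\ne0 .
\end{equation}
For a sequence $a$, put $(\tau a)(N):=a(2N)$, and let
\[
\Lambda:=(\tau-1)\prod_{j=0}^{J-1}\bigl(\tau-2^{1-j\alpha}\bigr).
\]
This operator annihilates the constants and the powers $N^{1-j\alpha}$, $j<J$. If $1/\alpha$ is an integer, it also annihilates $\log N$. Since $S_j(N)=\int_1^Ny^{-j\alpha}dy+\text{const}+O(\lambda_N^j)$,
\begin{equation}\label{LS}
\Lambda S_0=0,\qquad \Lambda S_j=O(\lambda_N^j)\quad(1\le j<J),\qquad \Lambda S_J=(c_2+o(1))N\lambda_N^J,
\end{equation}
with $c_2\ne0$. Let $\Lambda_N(g)$ be the value at $N$ of $\Lambda$ applied to the sequence $n\mapsto\Ex[\Tr g(H_n)]$.

Fix a non-zero $\chi\ge0$ in $C_c^\infty((1,2))$ and a constant $K\ge1$. Put
\[
r_N:=(K\lambda_N)^{1/b},\qquad g_N(E):=r_N^s\,\chi\bigl(\pm(E-E_0)/r_N\bigr).
\]
On the support of $g_N$ we have $\nu_j\lambda_N^j=O(1)$ by (\ref{nu}). As $\Lambda$ contains the factor $\tau-1$, we may use Proposition \ref{main}(2) with $t=J+1$. Together with (\ref{LS}), it gives on this support
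\[
\bigl(\Lambda\,\Ex[\cN_\cdot(E)]\bigr)(N)=(c_2+o(1))\,\nu_J(E)N\lambda_N^J+O\bigl(1+Nr_N^\sigma K^{-J-1}\bigr).
\]
Here $N\to\infty$ with $K$ fixed, and the implied constant does not depend on $K$. We integrate against $g_N'$, using (\ref{ibp}) and (\ref{nuJ}). Since
\[
\int\chi'(y)y^{\sigma-bJ}dy=(bJ-\sigma)\int\chi(y)y^{\sigma-bJ-1}dy>0,
\]
we obtain, with $c_3\ne0$ independent of $K$,
\[
\Lambda_N(g_N)=Nr_N^{s+\sigma}K^{-J}\bigl(c_3+o(1)+O(1/K)\bigr)+O(r_N^s).
\]
Fix $K$ large. The last term is negligible, because $Nr_N^\sigma\asymp N^{\alpha s_c/b}\to\infty$. Hence there is $c_4>0$ such that
\begin{equation}\label{low}
|\Lambda_N(g_N)|\ge c_4N^{1-\alpha t(s)}\qquad\text{for all large }N.
\end{equation}

\subsection{Construction of $f$}
Clearly $|\Lambda_N(g)|\le CN\|g\|_\infty$. Choose $N_1<N_2<\cdots$, with $N_1$ large, growing so fast that the $g_{N_p}$ have disjoint supports and $N_p\sum_{p'>p}r_{N_{p'}}^s\to0$. Choose signs $\varsigma_p$ inductively so that
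\[
\Bigl|\Lambda_{N_p}\Bigl(\sum_{p'\le p}\varsigma_{p'}g_{N_{p'}}\Bigr)\Bigr|\ge|\Lambda_{N_p}(g_{N_p})| .
\]
Put $f:=\sum_p\varsigma_pg_{N_p}$. Then $f$ is smooth outside $E_0$, and $|f^{(a)}(E)|\le C_a|E-E_0|^{s-a}$ for every $a\ge0$. So $f\in C^s$, and $f$ has order $s$ at $E_0$. Since $1-\alpha t(s)\ge0$, (\ref{low}) gives
\[
|\Lambda_{N_p}(f)|\ge(c_4-o(1))N_p^{1-\alpha t(s)} .
\]
If the $\limsup$ in Theorem 2 vanished for some constants, then (\ref{LS}) and $m<J$ would give $\Lambda_N(f)=o(N^{1-\alpha t(s)})$. This is a contradiction. \qed

\section{Proof of Theorem 3}
Here $q^*=q$ and $J_0=2q-2<t<1/\alpha$. Put $f_1(E):=\min(|E-E_0|^s,r_0^s)$ with $r_0$ small. The function $|E-E_0|^s-f_1(E)$ satisfies (E) by Theorem 1(1). Constants and the sums $S_j(N)$, $j>t$, are $o(S_t(N))$, so it suffices to treat $f_1$.

By (\ref{nu}), $f_1'\nu_j$ is integrable for $j<t$. By (\ref{sum}) with $M>3t$, uniformly for $|E-E_0|\le r_0$,
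\[
R_N^t(E)=\frac1\pi\sum_{n\le N}\im\Gamma^t(k,\rho_n)+o(S_t(N)).
\]
In view of (\ref{ibp}), it remains to show that
\begin{equation}\label{lim}
\frac{\lambda^{-t}}\pi\int f_1'\,\im\Gamma^t\,dE
=\frac s\pi\int_{|y|\le r_0/\lambda^2}|y|^{s-1}{\rm sgn}(y)\,\lambda^{-J_0}\im\Gamma^t\,dy
\end{equation}
tends to $C_*$ as $\lambda\to0$. Here we have substituted $E=E_0+\lambda^2y$.

Since $t$ is not an integer, $\Gamma^t=\Gamma^{t\pm2\varepsilon}$ for small $\varepsilon>0$. Lemma \ref{est}(3) therefore gives
\[
\lambda^{-J_0}|\Gamma^t|\le C\min\bigl(|y|^{-s+\varepsilon},|y|^{-s-\varepsilon}\bigr),
\]
and dominated convergence applies in (\ref{lim}).

Fix $y\ne0$. Then $h\sim-\lambda^2y/(2\sin k_0)$, $\rho\sim\lambda/(2\sin k_0)$ and $x\asymp1$. The terms (\ref{term}) with $d=0$ contribute $O(\lambda^t)$ to $\Gamma^t$. Those with $d\ge1$ and $D\ge J_0+1$ contribute $O(\lambda^{J_0+1})$ by (\ref{Zt}). For the one remaining term, Lemma \ref{cum} gives
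\[
\lambda^{-J_0}\,q\xi^2\epsilon^{2q}\hat P_q\ \longrightarrow\ \frac{B_q}{\zeta+iy},\qquad
B_q:=\frac{(-1)^q\kappa_q^2}{2q^2(2\sin k_0)^{2q-1}} .
\]
Its Taylor term of order $2q+2a$ converges in the same way to the term of order $\zeta^a$ of this limit. The terms subtracted in $\Gamma^t$ are those with $a<s-1$. Let $p\ge0$ be the integer with $|s-2p|<1$. Then
\[
\lambda^{-J_0}\im\Gamma^t\ \longrightarrow\ -B_q\Bigl(-\frac{\zeta^2}{y^2}\Bigr)^p\frac y{y^2+\zeta^2}.
\]
So (\ref{lim}) converges to
\[
-\frac{2sB_q}\pi(-\zeta^2)^p\int_0^\infty\frac{y^{s-2p}}{y^2+\zeta^2}\,dy
=-\frac{sB_q\,\zeta^{s-1}}{\cos(\pi s/2)}=C_* ,
\]
which proves Theorem 3. \qed

\end{document}
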